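\documentclass[prb,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Grr}{\overline{G}_{rr}}
\newcommand{\Gpp}{\overline{G}_{\phi\phi}}
\newcommand{\Grp}{\overline{G}_{r\phi}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\head}[1]{\medskip\textit{\textbf{#1}}.}
\newtheorem{theorem}{Theorem}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Hemisphere and cone: a short derivation of the averaged
quantum metric of two Gaussian matrix models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The quantum metric measures how fast the eigenstates of a Hamiltonian move when its parameters change. Sharipov \textit{et al.} computed its average over levels and over the ensemble for a random matrix with two perturbations from the Gaussian Unitary Ensemble (GUE). They found a hemisphere when the unperturbed matrix is also GUE, and a surface with a conical tip when it is a $2\times2$ diagonal Gaussian matrix. We give a short proof of both exact results. The hemisphere follows from a rotation symmetry of the three matrices and one integration by parts. By Archimedes' theorem on spherical zones, the $2\times2$ metric is an average of hemisphere metrics, so it needs no matrix integral of its own. A separate argument proves that the same cone angle occurs for every fixed matrix size $N\ge2$ as the perturbation tends to zero, and gives the exact prefactor.
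\end{abstract}

\maketitle

\head{Introduction}
The eigenstates of a parameter-dependent Hamiltonian induce a metric on the parameter space, the real part of the quantum geometric tensor (QGT)~\cite{Provost}. Its average over the spectrum is sensitive to small level spacings and serves as a probe of quantum chaos~\cite{Pandey}. For random matrices, the statistics of the QGT at a single point were studied in Refs.~\cite{Berry,Penner}.

Sharipov, Tiutiakina, Gorsky, Gritsev and Polkovnikov~\cite{Sharipov} determined the averaged metric on a whole plane of parameters. Their main analytical result has two parts. A chaotic family of $N\times N$ matrices gives a hemisphere. A family of $2\times2$ matrices through an integrable point gives an explicit metric with a conical singularity. For larger $N$ they observed the cone numerically. Their derivation treats the two models, and the components of each metric, one at a time. The chaotic case uses successive changes of matrix variables and a quoted virial identity. The integrable case requires two further five-dimensional integrals with singular integrands.

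Gill \textit{et al.}~\cite{Gill} revisit the chaotic calculation, point to an alternative through correlation functions, and study $\beta$-ensembles. Jiang and Zhou~\cite{Jiang} give the mean trace of the chaotic metric for any number of parameters. A related $2\times2$ calculation for the Russian Doll model appears in Ref.~\cite{Gorsky}.

In this Letter we obtain all components of the chaotic metric at once, and then deduce the $2\times2$ integrable metric from it. The link is Eq.~\eqref{mixture}, which we have not found in earlier work. The ingredients are classical. The homogeneity of the chaotic geometry was explained heuristically in Ref.~\cite{Sharipov}, and our first argument turns that remark into a proof. Rotations of pairs of Gaussian matrices, and polar coordinates for the Pauli vector, have been used to study random level crossings~\cite{SZ,GSZ}. The factorization of a projected random vector into a length and a uniform variable is in Ref.~\cite{Feller}.

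Theorems~\ref{t1} and~\ref{t2}, with the short Appendix~\ref{app:virial}, recover the exact results of Ref.~\cite{Sharipov} in full. Theorem~\ref{t3}, which gives the cone for every fixed $N$, is an addition and is not used in their proofs.

\head{Quantum Geometric Tensor}
Let $A$ be an $N\times N$ Hermitian matrix, $N\ge2$, with distinct eigenvalues $E_n$ and normalized eigenvectors $|n\rangle$. For Hermitian $X$, put
\begin{equation}\label{q}
q_A(X)=\frac1N\sum_{n}\sum_{m\ne n}
\frac{|\langle m|X|n\rangle|^2}{(E_n-E_m)^2}.
\end{equation}
For a random family $H$, the QGT averaged over levels and over the ensemble is the metric
\begin{equation}\label{metric}
ds^2=\E\,q_H(dH).
\end{equation}
We write $\Grr$, $\Grp$, $\Gpp$ for its components in polar coordinates, $x=r\cos\phi$, $y=r\sin\phi$.

The form $q_H(dH)$ is unchanged when $H$ is shifted by a multiple of the identity or conjugated by a fixed unitary. It is also unchanged when $H$ is multiplied by a positive function $f$ of the parameters, because the extra term $H\,df$ is diagonal in the eigenbasis.

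A GUE matrix $X$ has density proportional to $e^{-\frac N2\Tr X^2}$. Its law is unitarily invariant, and $\E|\langle m|X|n\rangle|^2=1/N$ for fixed unit vectors. Throughout, $H_0,H_x,H_y$ are independent GUE matrices. Wherever we evaluate Eq.~\eqref{metric}, $H$ has a density, so its eigenvalues are almost surely distinct.

\head{Geometry of the Chaotic Model}
Consider
\begin{equation}\label{chaotic}
H=\sigma H_0+xH_x+yH_y,\qquad \sigma>0.
\end{equation}
The model of Ref.~\cite{Sharipov} has $\sigma=1$. We keep $\sigma$ free because we will average over it later.

\begin{theorem}\label{t1}
For every $N\ge2$ and $\sigma>0$, the metric of the model \eqref{chaotic} is
\begin{equation}\label{sphere}
ds_\sigma^2=\frac{N-1}{2}\left[
\frac{\sigma^2\,dr^2}{(\sigma^2+r^2)^2}
+\frac{r^2\,d\phi^2}{\sigma^2+r^2}\right].
\end{equation}
With this metric the plane is isometric to an open hemisphere of radius $R_0=\sqrt{(N-1)/2}$.
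\end{theorem}

\textit{Proof.}
Put $\vec H=(H_0,H_x,H_y)$ and
\[
\vec e=\frac{(\sigma,x,y)}{\sqrt{\sigma^2+r^2}}.
\]
Rescaling lets us replace $H$ by $\vec e\cdot\vec H$. Since $\vec e$ is a unit vector, every tangent vector $d\vec e$ is orthogonal to it. The Gaussian law of $\vec H$ is invariant under rotations of its three components. Hence the pair $(\vec e\cdot\vec H,\ d\vec e\cdot\vec H)$ has the law of $(H_0,\ |d\vec e\,|\,H_x)$, and
\[
ds_\sigma^2=|d\vec e\,|^2\;\E\,q_{H_0}(H_x).
\]
One integration by parts gives $\E\,q_{H_0}(H_x)=R_0^2$ (Appendix~\ref{app:virial}). Thus $(x,y)\mapsto R_0\vec e$ is an isometry onto the hemisphere. Equation~\eqref{sphere} is the round metric $R_0^2(d\theta^2+\sin^2\theta\,d\phi^2)$ with $\tan\theta=r/\sigma$.\done

\head{Geometry of the Integrable Model}
Now consider
\begin{equation}\label{integrable}
H=\Lambda_0+xH_x+yH_y,\quad
\Lambda_0=\diag(\lambda_1,\dots,\lambda_N).
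\end{equation}
The $\lambda_i$ are standard normal variables, independent of each other and of $H_x,H_y$. This is a two-parameter Rosenzweig--Porter model~\cite{RP}.

\begin{theorem}\label{t2}
For $N=2$ and every $r>0$, the metric of the model \eqref{integrable} is
\begin{equation}\label{mixture}
ds^2=\int_0^1 ds^2_{\sigma=\sqrt2\,u}\;du .
\end{equation}
In components, $\Grp=0$ and
\begin{subequations}\label{components}
\begin{align}
\Gpp&=\frac{r}{2\sqrt2}\arctan\frac{\sqrt2}{r},\label{gpp}\\
\Grr&=\frac14\left(\frac{1}{\sqrt2\,r}\arctan\frac{\sqrt2}{r}
-\frac1{2+r^2}\right).\label{grr}
\end{align}
\end{subequations}
\end{theorem}

\textit{Proof.}
Fix a $2\times2$ Hermitian matrix $A$, and average the metric of $A+xH_x+yH_y$ over $H_x,H_y$. By shift and unitary invariance, the result depends on $A$ only through its level spacing. It therefore suffices to compare the spacings of $\Lambda_0$ and $H_0$.

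The Pauli components of $H_0$ are $\vec z/2$, where $\vec z$ is a standard normal vector in $\mathbb R^3$. So $H_0$ has spacing $|\vec z\,|$. The spacing $|\lambda_1-\lambda_2|$ of $\Lambda_0$ has the law of
\[
\sqrt2\,|z_3|=\sqrt2\,u\,|\vec z\,|,\qquad u=|z_3|/|\vec z\,|.
\]
The direction of $\vec z$ is uniform on the sphere and independent of $|\vec z\,|$. By Archimedes' theorem the area of a spherical zone is proportional to its height, so $u$ is uniform on $[0,1]$. We may thus replace $\Lambda_0$ by $\sqrt2\,uH_0$ with an independent uniform $u$. Since $q\ge0$, the average over $u$ can be taken last, which proves Eq.~\eqref{mixture}.

Inserting Eq.~\eqref{sphere} gives $\Grp=0$ and
\begin{equation}\label{integrals}
\begin{split}
\Gpp&=\frac12\int_0^1\frac{r^2\,du}{r^2+2u^2},\\
\Grr&=\frac12\int_0^1\frac{2u^2\,du}{(r^2+2u^2)^2}
=\frac1{2r}\frac{d\Gpp}{dr}.
\end{split}
\end{equation}
The first integral is Eq.~\eqref{gpp}, and differentiating it gives Eq.~\eqref{grr}.\done

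\head{Embedding and the Conical Point}
We can now read off the shape for $N=2$. Put $R=\Gpp^{1/2}$. By Eq.~\eqref{integrals}, $dR/dr=r\Grr/R>0$. A surface of revolution $Z=Z(R)$, with line element $dZ^2+dR^2+R^2d\phi^2$, therefore has our metric when
\begin{equation}\label{slope}
\left(\frac{dZ}{dR}\right)^2=\frac{\Gpp}{r^2\Grr}-1 .
\end{equation}
The right side is positive because $2u^2<r^2+2u^2$. So the whole punctured plane embeds in Euclidean three-space.

As $r\to0$, Eq.~\eqref{components} gives
\begin{equation}\label{small}
\Gpp=\frac{\pi r}{4\sqrt2}+O(r^2),\quad
\Grr=\frac{\pi}{8\sqrt2\,r}+O(1).
\end{equation}
The slope in Eq.~\eqref{slope} tends to $1$. The surface thus ends in a conical tip of opening angle $\pi/2$, with angular defect $2\pi(1-1/\sqrt2)$.

As $r\to\infty$, Eq.~\eqref{integrals} gives
\[
\Gpp=\frac12-\frac1{3r^2}+O(r^{-4}),\quad
\Grr=\frac1{3r^4}+O(r^{-6}).
\]
These are also the expansions of Eq.~\eqref{sphere} at $\sigma^2=2/3$. The metric therefore approaches that of the hemisphere near its equator.\footnote{The arXiv version of Ref.~\cite{Sharipov} compares this limit with $\sigma=1$, and its Appendix~C quotes $\Grr\to1/(4r^4)$. Its closed formula agrees with Eq.~\eqref{grr} and gives $1/(3r^4)$. The limiting shape is unaffected, since $\sigma$ only rescales $r$.}

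The conical singularity persists for larger matrices.

\begin{theorem}\label{t3}
Fix $N\ge2$. In the model \eqref{integrable}, $\Grp=0$ for $r>0$, and as $r\to0$,
\begin{equation}\label{cone}
ds^2=\frac{\pi(N-1)}{8\sqrt N}
\left(\frac{dr^2}{r}+2r\,d\phi^2\right)\bigl(1+o(1)\bigr).
\end{equation}
\end{theorem}

With $\rho=\sqrt r$ the first bracket becomes $4(d\rho^2+\frac12\rho^2d\phi^2)$, so the cone angle does not depend on $N$. The prefactor agrees with the $\sqrt N$ growth seen numerically in Ref.~\cite{Sharipov}. The proof, in Appendix~\ref{app:cone}, reduces the problem to Eq.~\eqref{small}. It makes precise, for this model, the known picture in which rare resonant pairs of levels dominate the averaged metric~\cite{Sels,Penner}.

\head{Conclusions and Outlook}
Both exact metrics come from rotation invariance in three dimensions. Rotating the three GUE matrices gives the hemisphere. Rotating the three Pauli components shows that the $2\times2$ integrable metric is an average of hemisphere metrics. Each of these is smooth at the origin, and the cone arises because their scale $\sigma$ has nonzero density at $\sigma=0$.

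Theorem~\ref{t3} takes $r\to0$ at fixed $N$, and we have not shown that its error is uniform in $N$. The crossover at $r\sim N^{-1/2}$ and the intermediate regime $N^{-1/2}\ll r\ll1$, which Ref.~\cite{Sharipov} studies numerically, are not treated here. It would be interesting to extend the resonance argument to the whole range $r\ll N^{-1/2}$.

\newpage
\onecolumngrid
\appendix

\begin{center}
{\Large Supplemental Material}
\end{center}

\section{Radius of the hemisphere}\label{app:virial}

The constant in Theorem~\ref{t1} is given by the classical virial identity, which we prove here. Let $\Delta(E)=\prod_{m<n}(E_n-E_m)$. Weyl's integration formula~\cite{Mehta} states that, for $A=U\diag(E)U^\dagger$, Lebesgue measure on Hermitian matrices is a constant times $\Delta(E)^2\,dE\,dU$, where $dU$ is Haar measure. The eigenvalues of $H_0$ thus have density proportional to $\Delta^2w$ on $\mathbb R^N$, with $w=e^{-N|E|^2/2}$.

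The polynomial $\Delta$ is homogeneous of degree $\binom N2$. It is harmonic, because its Laplacian is antisymmetric, hence divisible by $\Delta$, and has lower degree. Therefore
\[
S:=\sum_n\sum_{m\ne n}\frac1{(E_n-E_m)^2}
=-\nabla^2\log|\Delta|=\frac{|\nabla\Delta|^2}{\Delta^2}.
\]
Integrating by parts and using homogeneity,
\[
\int|\nabla\Delta|^2\,w\,dE
=N\int\Delta\,(E\cdot\nabla\Delta)\,w\,dE
=N\binom N2\int\Delta^2\,w\,dE .
\]
So $\E S=N\binom N2$. Averaging Eq.~\eqref{q} over $H_x$ first, we get $\E\,q_{H_0}(H_x)=\E S/N^2=(N-1)/2$.

\section{Conical singularity at fixed matrix size}\label{app:cone}

We prove Theorem~\ref{t3}. Write $\|\cdot\|$ for the Hilbert--Schmidt norm and $\delta(A)$ for the smallest level spacing of $A$. The letter $C$ denotes constants that depend only on $N$.

The matrices $V=\cos\phi\,H_x+\sin\phi\,H_y$ and $W=\partial_\phi V$ are independent GUE matrices. In terms of them, $H=\Lambda_0+rV$ and $dH=V\,dr+rW\,d\phi$. For a fixed Hermitian $B$, and for $X=V$ or $X=W$, define $M_X(B)=\E\,q_{B+V}(X)$. Since $q_{rA}=r^{-2}q_A$,
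\begin{equation}\label{reduction}
r^2\Grr=\E\,M_V(\Lambda_0/r),\qquad \Gpp=\E\,M_W(\Lambda_0/r).
\end{equation}
Both are finite by Eq.~\eqref{bound} below. The mixed term is then integrable by the Cauchy--Schwarz inequality. It is odd in $W$, so $\Grp=0$.

\subsection{A uniform bound}

We first show that each consecutive spacing $s=E_{k+1}-E_k$ of $B+V$ has a density $f$ with
\begin{equation}\label{repulsion}
f(s)\le Cs^2\qquad(0<s<1),
\end{equation}
for every $B$. A small-gap estimate of this type appears in Ref.~\cite{Che}.

In Weyl's formula, order the eigenvalues and use coordinates $(\eta,s)$, where $\eta$ consists of $U$, $E_1$ and the other consecutive spacings. Denote the corresponding matrix by $A(\eta,s)$. Let $0<s<1<t<2$. Widening the spacing from $s$ to $t$ multiplies one factor of $\Delta$ by $t/s$ and decreases none of the others. It moves the matrix by at most $2\sqrt N$ in norm. Hence
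\[
\Delta(\eta,s)^2\le s^2\Delta(\eta,t)^2,\qquad
\|A(\eta,t)-B\|^2\le2\|A(\eta,s)-B\|^2+8N,
\]
and so
\[
f(s)=C\int\Delta(\eta,s)^2\,e^{-\frac N2\|A(\eta,s)-B\|^2}d\eta
\le Cs^2\int\Delta(\eta,t)^2\,e^{-\frac N4\|A(\eta,t)-B\|^2}d\eta .
\]
Integrate over $t\in(1,2)$ and apply Weyl's formula again. The result is at most $Cs^2\int e^{-\frac N4\|A-B\|^2}dA$. This integral does not depend on $B$, which proves Eq.~\eqref{repulsion}. In particular, $\E\,\delta(B+V)^{-11/4}\le C$.

Adding $V$ moves each ordered eigenvalue by at most $\|V\|$, so $\delta(B)\le\delta(B+V)+2\|V\|$. Also $q_A(X)\le\|X\|^2/\delta(A)^2$. Together these give
\[
\bigl(1+\delta(B)\bigr)^2q_{B+V}(X)
\le\|X\|^2\left(1+\frac{1+2\|V\|}{\delta(B+V)}\right)^2 .
\]
Raise this to the power $5/4$ and use H\"older's inequality with exponents $11/10$ and $11$. All moments of $\|V\|$ and $\|X\|$ are finite, so
\begin{equation}\label{bound}
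M_X(B)\le\Bigl(\E\,q_{B+V}(X)^{5/4}\Bigr)^{4/5}
\le\frac{C}{(1+\delta(B))^2}.
\end{equation}

\subsection{One resonant pair}

Fix a real $v$ and distinct real numbers $\mu,\lambda_3,\dots,\lambda_N$. Put
\[
D=\diag(\mu,\mu,\lambda_3,\dots,\lambda_N),\qquad
B_r=D/r+\diag(v/2,-v/2,0,\dots,0).
\]
Then $r(B_r+V)=D+rT$, where $T=\diag(v/2,-v/2,0,\dots,0)+V$. Let a hat denote the upper left $2\times2$ block. Almost surely $\widehat T$ has distinct eigenvalues $t_\pm$. By first-order degenerate perturbation theory~\cite{Kato}, as $r\to0$ two eigenvalues of $D+rT$ equal $\mu+rt_\pm+o(r)$, and their eigenprojections converge to those of $\widehat T$. The other eigenvalues converge to $\lambda_3,\dots,\lambda_N$.

All denominators in $q_{B_r+V}(X)$ therefore diverge, except those of this pair. Hence
\[
q_{B_r+V}(X)\longrightarrow\frac2N\,q_{\widehat T}(\widehat X)
\qquad\text{almost surely},
\]
where the form on the right is Eq.~\eqref{q} in dimension two. The moment bound in Eq.~\eqref{bound} gives uniform integrability, so the expectations converge too.

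The blocks $\widehat V,\widehat W$ are $\sqrt{2/N}$ times independent $2\times2$ GUE matrices, and $q_{aA}(aX)=q_A(X)$ for $a>0$. Writing $m_X(v)$ for $M_X(\diag(v/2,-v/2))$ in dimension two, we conclude that
\begin{equation}\label{pair}
\lim_{r\to0}M_X(B_r)=\frac2N\,m_X\bigl(v\sqrt{N/2}\bigr).
\end{equation}

\subsection{Average over the diagonal entries}

Almost surely, exactly one pair of entries of $\Lambda_0$ is the closest. The function $M_X$ is symmetric in the diagonal entries, so all $\binom N2$ choices of this pair contribute equally. The difference $\lambda_1-\lambda_2$ has density $p(a)=e^{-a^2/4}/(2\sqrt\pi)$. It is independent of the variables $\mu=(\lambda_1+\lambda_2)/2,\ \lambda_3,\dots,\lambda_N$. Substituting $\lambda_1-\lambda_2=rv$ turns $\Lambda_0/r$ into $B_r$ and gives
\[
\frac1r\,\E\,M_X(\Lambda_0/r)
=\binom N2\int_{\mathbb R}p(rv)\,
\E_{\mu,\lambda_3,\dots,\lambda_N}
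\Bigl[M_X(B_r)\,\mathbf 1_{\{\delta(B_r)=|v|\}}\Bigr]\,dv .
\]
By Eq.~\eqref{bound}, the expression in square brackets is at most $C/(1+|v|)^2$. For fixed $v$ and distinct $\mu,\lambda_3,\dots,\lambda_N$, the indicator equals $1$ once $r$ is small. Dominated convergence and Eq.~\eqref{pair} yield
\[
\lim_{r\to0}\frac1r\,\E\,M_X(\Lambda_0/r)
=(N-1)\sqrt{\frac2N}\;\,p(0)\int_{\mathbb R}m_X(v)\,dv .
\]
The limit for size $N$ is thus $(N-1)\sqrt{2/N}$ times the limit for size two, which is known from Eq.~\eqref{small}. By Eq.~\eqref{reduction},
\[
\lim_{r\to0}r\,\Grr=\frac{\pi(N-1)}{8\sqrt N},\qquad
\lim_{r\to0}\frac{\Gpp}{r}=\frac{\pi(N-1)}{4\sqrt N}.
\]
This is Eq.~\eqref{cone}.\done

\end{document}
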